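# How Many Flows Can a Wireless Backhaul Tree Serve by a Deadline?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many flows with a hard deadline $\tau$ a backhaul tree can support when both the tree and the schedule may be chosen. We use the model of Jones and Modiano, in which only sibling links interfere, with traffic in every slot of an infinite horizon and capacities that do not bind. Pinwheel conditions on individual links certify at most $(\tau/D)^D$ flows at depth $D$, and at most $3^{\tau/3}$ at any depth. The true limits are much larger. For three hops we find the optimum exactly, and it exceeds the pinwheel limit by a factor tending to $16/9$. For $2\le D\le\tau/2$ the optimum is $\Theta\big(\binom{\tau}{D}\frac{\log D}{D}\big)$, and we find its leading constant as $D\to\infty$. When flows may attach at any level, the optimum is $(\Omega(\tau)\log_2\tau+O(1))\,2^\tau/\tau$, where $\Omega$ is an explicit function that oscillates between $(\ln 2)/2$ and $1/e$. Our upper bounds hold for all schedules and all link capacities.

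## I. Introduction

An operator who sells hard delay guarantees needs to know how many customers one server can support. Jones and Modiano [1] observed that relays help. A single access point (AP) can serve only $\tau$ flows with deadline $\tau$. A symmetric tree with degrees $N_1,\dots,N_D$ serves $\prod_d N_d$ flows with deadline $\sum_d N_d$, and they show that round-robin scheduling is optimal on it. On general trees, they maximize the number of admitted flows subject to a sufficient condition: the maximum inter-scheduling times along each route must sum to at most $\tau$.

Here we ask how far relaying can go. What is the largest number of flows that *any* tree supports with deadline $\tau$, under *any* schedule? Among solutions that meet the sufficient condition, symmetric trees turn out to be best. Without it, they are exponentially far from best as the depth grows.

The sufficient condition comes from [2] and is developed further in [3]. Those papers also show that a solitary flow is best served by activating its links in route order. Delay-aware ordering of links within a TDMA frame was studied earlier in [4]. In all of this work the network is given.

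The choice of tree is well understood when each source sends only one message. In deadline-constrained aggregation, the best tree collects from $2^\tau-1$ nodes in $\tau$ slots [5]. For broadcasting with bounded degrees, powers of two give way to generalized Fibonacci numbers [6]. These counts do not reflect the cost of meeting a new deadline in every slot.

There is also work on perpetual dissemination. Systolic protocols [7] impose one period on the whole network. Chen et al. [8] allow arbitrary schedules in the telephone model and show that the best maximum latency is within a factor of two of the broadcast time. They also use periodic schedules in which latency is one period plus a sum of offsets, which is the mechanism of our constructions. The word count in our largest construction is that of the classical non-overlapping codes (see [9]), and its oscillating asymptotics are known [10].

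Our main contribution is a matching converse for schedules with no periodic structure. It compares the packets generated in two consecutive slots and interpolates between the two resulting counting bounds while descending the tree. We obtain the exact optimum for three hops (Theorem 1), sharp asymptotics for large depth $D\le\tau/2$ (Theorem 2), and sharp asymptotics for unrestricted depth (Theorem 3).

Section II gives the model and the limit of the sufficient condition. Section III describes our schedules, and Section IV develops the converse. Sections V and VI prove the theorems, and Section VII evaluates them for small deadlines.

## II. System Model

The network is a finite rooted tree with the server at level $0$ and one flow at each leaf. Each non-root node $v$ has a link $e(v)$ to its parent. Slot $t\ge0$ runs from time $t$ to time $t+1$. As in [1], at most one link from each set of siblings is scheduled in a slot, and there is no other interference. A packet that crosses a link in slot $t$ can cross the next link from slot $t+1$ onward.

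Every flow generates traffic $\lambda>0$ at every integer time $a\ge0$, and this traffic must reach the root by time $a+\tau$. A tree is *feasible* if some schedule meets all these deadlines. Except in Corollary 1, we assume that a scheduled link has enough capacity to empty its queues. This is the regime in which [1] defines the minimum deadline of a tree. Smaller capacities only make feasibility harder, so our upper bounds apply to them too.

Let $\sigma_D(\tau)$ be the largest number of leaves in a feasible tree whose leaves are all at level $D$, which is the topology of [1]. Let $\sigma(\tau)$ be the same maximum when leaves may be at any level. Rejecting a flow amounts to deleting its leaf, so these quantities also bound every admission policy. We set $\binom{i}{d}=0$ whenever $i<d$.

### A. Preliminary Results

Let $k_e$ be the maximum inter-scheduling time of link $e$. The deadline condition used in [1]–[3] is
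$$\sum_{e\in T}k_e\le\tau\quad\text{for every route }T.\tag{1}$$
Let $P_D(\tau)$ be the largest product of $D$ positive integers with sum at most $\tau$.

**Lemma 1.** *The largest number of flows satisfying (1) on a tree with all leaves at level $D\le\tau$ is $P_D(\tau)\le(\tau/D)^D$, and a symmetric tree attains it. On any tree, at most $\max_D P_D(\tau)\le3^{\tau/3}$ flows satisfy (1).*

*Proof.* Sibling links share slots, so their values $1/k_e$ sum to at most $1$. By induction, $\sum_T\prod_{e\in T}k_e^{-1}\le1$. The number of routes is therefore at most $\max_T\prod_{e\in T}k_e$. The numerical bounds follow from the AM–GM inequality and from $k\le3^{k/3}$ for integers $k\ge1$. Round-robin on a symmetric tree attains any given product. ∎

## III. Staggered Round-Robin Scheduling

Condition (1) charges a packet a full inter-scheduling time at every hop. If links share a period and their phases are aligned, the packet pays this only once.

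Fix a period $p$, and let $W$ be a finite set of words over $\{1,\dots,p\}$, none a prefix of another. Give the root $p$ children, and make each of them the root of a copy of the prefix tree of $W$. The resulting tree has $p|W|$ leaves.

Give the links at the root distinct phases modulo $p$. If $e(v)$ has phase $\phi$ and $u$ is the child of $v$ with letter $j$, give $e(u)$ the phase $\phi-j$. The *staggered round-robin* (SRR) policy schedules each link in the slots congruent to its phase. Siblings have distinct phases, so they never interfere.

**Lemma 2.** *If the letters of every word in $W$ sum to at most $\tau-p$, then SRR meets all deadlines. It suffices to reserve capacity $\lambda p$ for each flow on each link of its route.*

*Proof.* A packet generated at time $a$ crosses its first link by slot $a+p-1$. After crossing the link of a node with letter $j$, it crosses the next link exactly $j$ slots later. It therefore crosses the last link by slot $a+\tau-1$. Each activation carries at most $p$ slots of the flow's traffic. ∎

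For example, take $\tau=9$ and $p=4$, and let $W$ consist of the ten pairs with sum at most $5$. This depth-three tree supports $40$ flows. By Lemma 1, condition (1) certifies at most $27$ on any tree.

## IV. Bounds for Arbitrary Schedules

Fix a feasible tree and a schedule that meets all deadlines. For $a\ge0$, set $\beta_{\rm root}(a)=a+\tau$. For a child $u$ of $v$, let $\beta_u(a)$ be the last slot before $\beta_v(a)$ in which $e(u)$ is scheduled.

By induction down the tree, a packet generated at time $a$ in the subtree of $u$ must cross $e(u)$ before slot $\beta_v(a)$. Hence $\beta_u(a)$ exists and lies in $[a,a+\tau]$. It is also nondecreasing in $a$. Define
$$x_v=\beta_v(a)-a,\qquad y_v=\beta_v(a+1)-a,\qquad B_v=y_v-x_v\ge0,$$
where the dependence on $a$ is usually suppressed. We call $v$ *split* if $B_v>0$.

**Lemma 3.**

1. *The children of $v$ have distinct $x$-values in $\{0,\dots,x_v-1\}$.*
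2. *The split children of $v$ have distinct $y$-values in $\{x_v,\dots,y_v-1\}$. In particular, there are at most $B_v$ of them.*
3. *For any weights $n_v\ge0$ that do not depend on $a$, we have $\sum_v n_v\le\sup_a\sum_v n_vB_v(a)$.*

*Proof.* Siblings are scheduled in different slots, which gives distinctness in the first two parts. The range in the first part is immediate.

If a child $u$ is split, then $e(u)$ is scheduled in slot $\beta_u(a+1)$, which comes after its last activation before $\beta_v(a)$. Thus $\beta_v(a)\le\beta_u(a+1)<\beta_v(a+1)$, proving the second part.

Finally, $\sum_{a=0}^{K-1}B_v(a)=\beta_v(K)-\beta_v(0)\ge K-\tau$. Multiply by $n_v/K$, sum over $v$, and let $K\to\infty$. ∎

We will use three consequences.

**(F1)** A node $v$ has at most $\binom{x_v}{d}$ descendants exactly $d$ levels below it. Indeed, each is determined by the decreasing $x$-values on the path to it.

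**(F2)** A non-leaf node $v$ has at most $2^{x_v-1}$ leaves below it. Indeed, by induction every subtree has at most $f(x_v)$ leaves, where $f(0)=1$ and $f(m)=\sum_{i<m}f(i)=2^{m-1}$ for $m\ge1$.

**(F3)** The root has $(x,y)=(\tau,\tau+1)$. It therefore has at most one split child $u_1$, and $y_{u_1}=\tau$. Every split node other than the root lies in the subtree of $u_1$ and is determined by the decreasing $y$-values on the path to it.

Times at which $u_1$ does not exist contribute zero to the sums below, so we ignore them.

The next lemma is the main step of the converse. When $B_v$ is small, $v$ has few split children, and both the $x$-count and the $y$-count lose a fraction of their value. When $B_v$ is large, the $x$-count is much smaller than the $y$-count. Moving gradually from one count to the other forces a loss at every level.

**Lemma 4.** *Let $h\ge1$, and let $H$ be a subtree rooted at $u_1$ with nodes at levels $1,\dots,h+1$. Give each $v\in H$ positive weights $X_v$ and $Y_v$. Suppose that each $v\in H$ at level at most $h$ has a number $\epsilon_v\in[0,1]$ such that, summing over its children in $H$,*
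$$\sum_uX_u\le(1-\epsilon_v)X_v,\qquad\sum_uY_u\le(1-\epsilon_v)Y_v.$$
*Let $M$ be the maximum of $(X_v/Y_v)(1-\epsilon_v)^h$ over these nodes. Then the weights $X_v$ at level $h+1$ of $H$ sum to at most $MY_{u_1}$.*

*Proof.* For $0\le k\le h$, let $T_k$ be the sum of $X_v^{k/h}Y_v^{1-k/h}$ over level $k+1$ of $H$. Take $k<h$ and a node $v$ at that level, and put $\theta=(k+1)/h$. By Hölder's inequality,
$$\sum_uX_u^\theta Y_u^{1-\theta}\le(1-\epsilon_v)X_v^\theta Y_v^{1-\theta}=(1-\epsilon_v)\Big(\frac{X_v}{Y_v}\Big)^{1/h}X_v^{k/h}Y_v^{1-k/h}.$$
Hence $T_{k+1}\le M^{1/h}T_k$, and so $T_h\le MT_0=MY_{u_1}$. ∎

## V. Maximum Utility at a Given Depth

### A. Three Hops

We begin with $D=3$, the depth used in the experiments of [1].

**Theorem 1.** *For every $\tau\ge3$,*
$$\sigma_3(\tau)=\max_{p\ge1}\ p\sum_{j=1}^p(\tau-p-j)^+.\tag{2}$$
*Consequently $\sigma_3(\tau)\sim\frac{16}{243}\tau^3$ and $\sigma_3(\tau)/P_3(\tau)\to16/9$.*

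*Proof.* For the lower bound, run SRR on the top two levels, using the one-letter words $j\le\min(p,\tau-p-1)$. Attach $\tau-p-j$ flows to each AP with letter $j$, and serve them round-robin. A packet generated at time $a$ reaches its AP by time $a+\tau-p-j$. It leaves the AP by slot $a+\tau-j-1$ and crosses the last link $j$ slots later, which meets the deadline.

For the upper bound, let $n_v$ be the number of flows at the level-two node $v$. We have $n_v\le x_v$ at every time $a$. By Lemma 3, it suffices to bound $\sum x_v(y_v-x_v)$ over the split level-two nodes at a single time.

Suppose there are $m\ge1$ such nodes, and index them so that $x_1>\dots>x_m$. With $B=B_{u_1}$, we have $m\le B$ and $x_1\le\tau-B-1$. The $y_j$ are distinct and at most $\tau-1$, so the rearrangement inequality gives $\sum_jx_jy_j\le\sum_jx_j(\tau-j)$.

The integers $\delta_j=\tau-j-x_j$ are nondecreasing, and $\delta_1\ge B\ge m$. Chebyshev's sum inequality gives $\sum_jj\delta_j\ge\frac{m+1}{2}\sum_j\delta_j$. Therefore
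$$\sum_jx_j(y_j-x_j)\le\sum_j\delta_j(\tau-j-\delta_j)\le\sum_j\delta_j\Big(\tau-\frac{m+1}2-\delta_j\Big).$$
Let $p$ be a value $\delta_j$ that maximizes the last summand. The sum is then at most $p\sum_{j=1}^m(\tau-p-j)$. Since $p\ge m$, this is at most the right side of (2).

Finally, put $p=c\tau$ with $0<c\le1$. Up to $O(\tau^2)$, the expression in (2) is $c^2(1-3c/2)\tau^3$ for $c\le1/2$, and $c(1-c)^2\tau^3/2\le\tau^3/16$ for $c\ge1/2$. The maximum is $\frac{16}{243}\tau^3$, at $c=4/9$, while $P_3(\tau)\sim\tau^3/27$. ∎

### B. Large Depth

For $1/2\le z<1$ and $t>0$, define
$$\Omega_z(t)=\max_{j\in\mathbb Z}\ tz^j\exp(-tz^j).$$
This is the maximum of $se^{-s}$ over a geometric grid, so it is attained at some $s\in[1/2,2]$. The grid meets $[\ln2,2\ln2]$, which gives $(\ln2)/2\le\Omega_z(t)\le1/e$. We also have
$$\Omega_z(tz)=\Omega_z(t),\qquad|\Omega_z(t)-\Omega_z(t')|\le|\ln(t/t')|,\tag{3}$$
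and $\Omega_z\to1/e$ uniformly as $z\to1$.

**Theorem 2.** *Let $z=1-(D-1)/\tau$. As $D\to\infty$, uniformly over $\tau\ge2D$,*
$$\sigma_D(\tau)=\big(\Omega_z(D)+o(1)\big)\frac{\ln D}{D\ln(1/z)}\binom{\tau}{D-1}.\tag{4}$$
*Moreover, $\sigma_D(\tau)$ is within absolute constant factors of $\binom\tau D\frac{\ln D}{D}$ for all $2\le D\le\tau/2$. The ratio of the two tends to $1/e$ when $D\to\infty$ and $D/\tau\to0$.*

*Proof.* Write $n=D-1$, $r=n/\tau<1/2$ and $L=\ln D/\ln(1/z)$. Note that $r\le\ln(1/z)\le2r$ and $L\ge\log_2D$. All error terms below are uniform in $\tau$.

*Lower bound.* Choose $p$ so that $s=Dz^p\in[1/2,2]$ attains $\Omega_z(D)$. Then $p=(1+o(1))L$. Let $W$ consist of the words of length $n$ over $\{1,\dots,p\}$ with sum at most $\tau-p$. Inclusion–exclusion over the letters that exceed $p$ gives
$$|W|=\sum_{j\ge0}(-1)^j\binom nj\binom{\tau-(j+1)p}{n}.$$
For fixed $j$, put $t=(j+1)p=O(\tau\ln D/D)$. Then
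$$\frac{\binom{\tau-t}{n}}{\binom\tau n}=\prod_{i=0}^{t-1}\Big(1-\frac n{\tau-i}\Big)=z^te^{-O(t^2n/\tau^2)}=(1+o(1))z^t.$$
The $j$th term is therefore $(1+o(1))\binom\tau n\frac sD\frac{(-s)^j}{j!}$. By the Bonferroni inequalities, the partial sums bound $|W|$ alternately from above and below. Hence $|W|=(se^{-s}+o(1))\binom\tau n/D$, and Lemma 2 gives the lower bound in (4).

*Reduction to split leaves.* By Lemma 3, it suffices to bound the sum of $B_\ell$ over all leaves $\ell$ at a single time. Let $S$ be the number of split leaves at that time.

By (F3), a split leaf is determined by the $y$-values at levels $2,\dots,D$ of its route. These form an $n$-subset $Z$ of $\{0,\dots,\tau-1\}$ with minimum $y_\ell\ge B_\ell$. At most $\binom{\tau-i}{n}$ split leaves therefore have $B_\ell\ge i$. Summing over $i>\lceil L\rceil$ gives
$$\sum_\ell B_\ell\le\lceil L\rceil S+\binom{\tau-\lceil L\rceil}{D}\le\lceil L\rceil S+z^L\binom\tau D.$$
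Since $z^L=1/D$ and $\binom\tau D\le\binom\tau n/r$, the last term is $O(1/\ln D)$ times the right side of (4). It remains to show that
$$S\le\big(\Omega_z(D)+o(1)\big)\frac1D\binom\tau n.\tag{5}$$

*Removing atypical routes.* Put $h=D-\lceil\sqrt D\rceil$ and $\eta=D^{-1/8}$. For a node at level $k$, write $d=D-k$. Call a split node $v$ at a level $1\le k\le h$ *typical* if $|ry_v-d|\le\eta d$. The node $u_1$ is typical. For $k\ge2$, the $y$-value at level $k$ of a route is the $(d+1)$th smallest element of its set $Z$.

If this value exceeds $(1+\eta)d/r$, then $Z$ has at most $d$ elements in $[0,(1+\eta)d/r]$. If it is below $(1-\eta)d/r$, then $Z$ has at least $d+1$ elements in $[0,(1-\eta)d/r]$. For a uniformly random $n$-subset, either event makes a hypergeometric variable with mean $\mu\le3d$ deviate from its mean by at least $\eta d$.

The Chernoff bound $2\exp(-t^2/(2\mu+t))$ for a deviation of at least $t$ holds for sampling without replacement [11]. Each event thus has probability at most $2e^{-\eta^2d/7}\le2e^{-D^{1/4}/7}$. By a union bound over levels, only $o(1/D)\binom\tau n$ split leaves have an atypical ancestor.

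*Counting the remaining routes.* Let $H$ consist of the split nodes at levels $1,\dots,h+1$ whose paths to $u_1$ contain no atypical node. Set $X_v=\binom{x_v}d$ and $Y_v=\binom{y_v}d$. These are positive by (F1).

Take $v\in H$ at level at most $h$, and drop its subscript. By Lemma 3, its children in $H$ satisfy
$$\sum_uX_u\le\sum_{i=x-B}^{x-1}\binom i{d-1}=(1-\xi')X,\qquad\sum_uY_u\le\sum_{i=x}^{y-1}\binom i{d-1}=(1-\xi)Y,$$
where $\xi'=\binom{x-B}d/X$ and $\xi=X/Y$. We take $\epsilon_v=\min(\xi,\xi')$.

If $\xi<D^{-2}$, then $\xi(1-\epsilon_v)^h<D^{-2}$. Otherwise,
$$D^{-2}\le\xi=\prod_{i=x+1}^{y}\Big(1-\frac di\Big)\le e^{-Bd/y},$$
so $B\le2y\ln D/\sqrt D$. Because $v$ is typical, every $i$ with $x-B<i\le y$ then has $d/i=(1+O(\eta))r$, and hence $\ln(1-d/i)=(1+O(\eta))\ln z$. It follows that $\xi$ and $\xi'=\prod_{i=x-B+1}^x(1-d/i)$ both equal $z^{(1+O(\eta))B}$. Since $\xi\ge D^{-2}$ and $\eta\ln D\to0$, both are $(1+o(1))z^B$. By (3),
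$$\xi(1-\epsilon_v)^h\le(1+o(1))\,z^Be^{-(1-o(1))Dz^B}\le\frac{\Omega_z(D)+o(1)}D.$$

By (F1), a node $v$ at level $h+1$ has at most $X_v$ leaves below it. Since $Y_{u_1}=\binom\tau n$, Lemma 4 proves (5), and hence (4).

*Remaining claims.* We have
$$\frac{1}{\ln(1/z)}\binom\tau n=\binom\tau D\cdot\frac Dn\cdot\frac r{z\ln(1/z)}.$$
The last factor lies between two positive absolute constants and tends to $1$ as $r\to0$. This settles large $D$. For bounded $D$, Lemma 1 and (F1) give $\lfloor\tau/D\rfloor^D\le\sigma_D(\tau)\le\binom\tau D$, and these bounds differ by a bounded factor. ∎

By Stirling's formula, the optimum in Theorem 2 exceeds the limit $(\tau/D)^D$ of condition (1) by a factor of at least $2^{D-o(D)}$.

## VI. Maximum Utility at Unrestricted Depth

We now let flows attach at any level, and write $\Omega=\Omega_{1/2}$.

**Theorem 3.** *As $\tau\to\infty$,*
$$\sigma(\tau)=\big(\Omega(\tau)\log_2\tau+O(1)\big)\frac{2^\tau}{\tau}.$$
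*An SRR policy with period at most $\log_2\tau$ supports $(1-O(1/\log\tau))\,\sigma(\tau)$ flows.*

*Proof.* Put $L=\log_2\tau$.

*Lower bound.* Choose $p$ so that $s=\tau2^{-p-1}\in[1/2,2]$ attains $\Omega(\tau)$. Then $L-2\le p\le L$. Let $F_p(m)$ be the number of words over $\{1,\dots,p\}$ with sum exactly $m$. None of these words is a prefix of another, so Lemma 2 gives $\sigma(\tau)\ge pF_p(\tau-p)$.

Let $\alpha\in(3/2,2)$ solve $\sum_{j=1}^p\alpha^{-j}=1$. We have $F_p(m)=2^{m-1}$ for $1\le m\le p$, and $F_p(m)=\sum_{j=1}^pF_p(m-j)$ for $m>p$. Induction gives $F_p(m)\ge\alpha^{m-1}$.

The equation for $\alpha$ can be written as $\alpha=2-\alpha^{-p}$, so $(\alpha/2)^p=1-O(p\alpha^{-p})$. This gives first $\alpha^{-p}=O(2^{-p})$, and then $\alpha/2=1-2^{-p-1}(1+O(p/\tau))$. Therefore
$$pF_p(\tau-p)\ge p\,2^{\tau-p-1}e^{-s}\big(1-O(p/\tau)\big)=\big(se^{-s}L-O(1)\big)\frac{2^\tau}\tau.$$

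*Upper bound.* Fix a time $a$, and let $S$ be the number of split leaves. For split nodes, set $X_v=2^{x_v}$, $Y_v=2^{y_v}$ and $\epsilon_v=2^{-B_v}$. Summing geometric series in Lemma 3 shows that the split children of $v$ satisfy
$$\sum_uX_u\le(1-2^{-B_v})X_v,\qquad\sum_uY_u\le(1-2^{-B_v})Y_v.$$
In particular, the values $2^{y_\ell}$ at the split leaves sum to at most $Y_{u_1}=2^\tau$. Since $B_\ell\le L+2^{B_\ell-L}\le L+2^{y_\ell}/\tau$, we obtain
$$\sum_\ell B_\ell\le LS+2^\tau/\tau.\tag{6}$$

Define $h$ by $h+1=\lfloor\tau/2-\sqrt{\tau\ln\tau}\rfloor$. By (F1) and Hoeffding's inequality [11], the number of leaves at levels up to $h+1$ is at most $\sum_{k\le h+1}\binom\tau k\le2^\tau/\tau^2$.

Every other split leaf lies below a split non-leaf node $v$ at level $h+1$. By (F2), this node has at most $X_v/2$ leaves below it. Apply Lemma 4 to all split nodes at levels $1,\dots,h+1$. Here
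$$M\le\max_{B\in\mathbb Z}2^{-B}\exp(-h2^{-B})=\frac{\Omega(h)}h=\frac{\Omega(2h)}h.$$
Using (3), we conclude that
$$S\le\frac{2^\tau}{\tau^2}+2^\tau\,\frac{\Omega(2h)}{2h}=\Big(\Omega(\tau)+O\big(\sqrt{\ln\tau/\tau}\big)\Big)\frac{2^\tau}\tau.$$
Substitute this into (6), and apply Lemma 3 with weight $1$ at each leaf. ∎

Inverting Theorem 3, the smallest deadline with which some tree supports $m$ flows is
$$\log_2m+\log_2\log_2m-\log_2\log_2\log_2m+O(1).$$
Condition (1) requires a deadline of at least $3\log_3m\approx1.89\log_2m$.

The same construction also comes close to the throughput limit when links have equal capacities.

**Corollary 1.** *Suppose every link has capacity $c$ and flows may attach at any level. No tree and schedule support more than $\min\{\sigma(\tau),c/\lambda\}$ flows. As $\tau\to\infty$, SRR supports at least*
$$\min\big\{(1-O(1/\log\tau))\,\sigma(\tau),\ c/\lambda-\log_2\tau\big\}.$$

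*Proof.* The root receives at most $c$ units of traffic per slot, which gives the upper bound. For the lower bound, take the tree of Theorem 3. In each of its $p$ identical branches, delete flows until at most $\lfloor c/(\lambda p)\rfloor$ remain. The reservations of Lemma 2 then fit on every link. If any flow was deleted, more than $c/\lambda-p$ flows remain in total. ∎

## VII. Numerical Results

The table evaluates the formulas above for small deadlines. The first three rows are exact optima, by Lemma 1 and Theorem 1. The last row is $\max_ppF_p(\tau-p)$, which is a lower bound on $\sigma(\tau)$.

| Deadline $\tau$ | 6 | 9 | 12 | 18 | 24 |
|---|---|---|---|---|---|
| Three hops, condition (1) | 8 | 27 | 64 | 216 | 512 |
| Three hops, all schedules | 10 | 40 | 100 | 352 | 850 |
| Any depth, condition (1) | 9 | 27 | 81 | 729 | 6,561 |
| Any depth, SRR | 12 | 72 | 447 | 22,144 | 1,135,812 |

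The gap is already large at short deadlines. With three hops and $\tau=24$, the best tree supports about $66\%$ more flows than any solution satisfying (1).

## VIII. Conclusion

We studied the largest number of flows that a backhaul tree can serve by a hard deadline when only siblings interfere and capacities do not bind. We determined it exactly for three hops, and asymptotically for large depth $D\le\tau/2$ and for unrestricted depth. In each case the bound is met by an unbalanced tree whose backhaul links share one period with staggered phases.

Two questions remain open. For fixed $D\ge4$, we know $\sigma_D(\tau)$ only up to an absolute constant factor. We also do not know whether $\sigma(\tau)$ equals $\max_ppF_p(\tau-p)$ exactly. Theorem 3 shows that the two agree up to a factor $1+O(1/\log\tau)$.
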